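\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\users}{\mathcal{U}}
\newcommand{\facs}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}

\title{Knapsack-Cover Cost-Shares are Within a Constant of Optimal on Every Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Knapsack-Cover Cost-Shares on Every Instance}
\institute{}
\maketitle

\begin{abstract}
We study how much of the cost of a \emph{covering integer program} (CIP) can be charged to its users under the core property. Aarts, Dentes, Wu, and Shmoys showed that dual solutions of the knapsack-cover LP give valid cost-shares. The revenue of these shares was known to be within a factor $\min\{\Gamma,O(\log\Delta)\}$ of the best possible, where $\Gamma$ and $\Delta$ are the row and column sparsity. We prove that on every instance it is within a factor $3.3509\ldots$, and within $1.7164\ldots$ for set multicover. Both constants are exact. The second is optimal among all polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$, and for general CIPs every factor below $2.4554\ldots$ is NP-hard. We also show that the worst-case price-of-fair-sharing is $(1+o(1))\,\Gamma(1-\Delta^{-1/\Gamma})$, and we remove the factor $2$ from the known $2\Delta$ bound for cross-monotone cost-shares.
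\end{abstract}

\section{Introduction}

When several users share a service, their payments are stable if no group pays more than it would cost to serve that group alone. This is the \emph{core property}. It usually prevents the provider from recovering the full cost, so the provider looks for stable payments with the largest total. For set cover and facility location this problem is solved. By the work of Deng, Ibaraki \& Nagamochi \cite{deng} and Goemans \& Skutella \cite{goemans}, the largest total is the value of the natural LP relaxation. The \emph{price-of-fair-sharing} of an instance, which is its optimal cost divided by this total, is then its integrality gap.

Aarts, Dentes, Wu, and Shmoys \cite{aarts} extended one direction of this equality to covering integer programs (CIPs). Their main theorem says that each dual solution of the LP with knapsack-cover inequalities induces payments with the core property. It does not say how much more some other stable payments could collect. The only bound we know of compares the LP with the integer optimum. It therefore loses the whole integrality gap, which can be logarithmic in the number of users.

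Our main result supplies the other direction. On every CIP, no payments with the core property collect more than $3.3509\ldots$ times the value of the knapsack-cover LP. For set multicover, where each user needs a prescribed number of facilities, the factor is $1.7164\ldots$. Neither constant can be lowered. This gives a constant-factor approximation algorithm for optimal cost-recovery, to our knowledge the first for CIPs. It also shows that the price-of-fair-sharing of each instance equals its strengthened integrality gap up to a constant.

We then ask whether another efficient method could do better. For set multicover the answer is no: every factor below $1.7164\ldots$ is NP-hard, so the approximability of that case is settled. For general CIPs we prove hardness below $2.4554\ldots$. We do not close the gap between this number and $3.3509\ldots$.

Finally, we sharpen two worst-case bounds of \cite{aarts}. We determine the price-of-fair-sharing, with its leading constant, as a joint function of row and column sparsity. We also give a short answer to a question left open in \cite{aarts,li} about cross-monotone cost-shares.

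\section{Covering problems and optimal cost-recovery}

A CIP has a set $\users$ of users and a set $\facs$ of facilities. Facility $i$ has a cost $c_i>0$ and contributes $a_{ij}\ge0$ to user $j$, whose requirement is $r_j>0$. A set $X\subseteq\facs$ costs $c(X)=\sum_{i\in X}c_i$, and it \emph{serves} $j$ if $\sum_{i\in X}a_{ij}\ge r_j$. We assume that $\facs$ serves everyone. In the application of \cite{aarts}, facilities are wireless gateways and contributions measure link quality.

Let $c^*_J$ be the least cost of serving all users in $J\subseteq\users$, and let $c^*=c^*_{\users}$. The \emph{row sparsity} $\Gamma$ is the largest number of facilities contributing to one user. The \emph{column sparsity} $\Delta$ is the largest number of users to which one facility contributes. In a \emph{set multicover} instance all $a_{ij}\in\{0,1\}$ and all $r_j$ are integers.

Cost-shares $\xi\in\mathbb{R}_{\ge0}^{\users}$ have the core property if $\sum_{j\in J}\xi_j\le c^*_J$ for all $J\subseteq\users$. Equivalently,
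\begin{equation}\label{eq:core}
\sum_{j:\,X\text{ serves }j}\xi_j\le c(X)\qquad\forall X\subseteq\facs .
\end{equation}
Their \emph{revenue} is $\sum_j\xi_j$. We write $\rho$ for the largest revenue subject to \eqref{eq:core}, so the price-of-fair-sharing is $c^*/\rho$. For other games, computing $\rho$ has been studied as the problem of minimal subsidies \cite{meir} or of maximum shareable cost \cite{zou}.

A \emph{fractional cover} is a family of weights $\omega_X\ge0$, $X\subseteq\facs$, such that
\begin{equation}\label{eq:cover}
\sum_{X:\,X\text{ serves }j}\omega_X\ge1\qquad\forall j\in\users .
\end{equation}
LP duality applied to \eqref{eq:core} gives the following form of the Bondareva--Shapley theorem (see \cite{jain}).

\begin{lemma}\label{lem:dual}
The optimal revenue $\rho$ is the minimum of $\sum_X\omega_Xc(X)$ over all fractional covers. In particular, if a random set $X$ serves each user with probability at least $q>0$, then $\rho\le\E[c(X)]/q$.
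\end{lemma}

To bound $c^*$ one must serve all users at once. To bound $\rho$ it is enough to serve each user with constant probability. This is why the logarithm disappears.

\section{Knapsack-cover constraints and Poisson tails}

For $S\subseteq\facs$ and $i\notin S$, put $r_j^S=\max\{r_j-\sum_{i'\in S}a_{i'j},0\}$ and $a_{ij}^S=\min\{a_{ij},r_j^S\}$. The relaxation of Carr, Fleischer, Leung, and Phillips \cite{carr} is
\begin{equation}
z=\min\Big\{\sum_ic_ix_i:\ \bfx\ge0,\ \sum_{i\notin S}a^S_{ij}x_i\ge r_j^S\ \ \forall j\in\users,\ S\subseteq\facs\Big\}.\tag{KC-LP}
\end{equation}
Its dual has a variable $y^S_j$ for each inequality. Aarts \textit{et al.} \cite[Theorem~1]{aarts} prove that for every dual-feasible $\bfy$, the \emph{induced} shares $\xi_j=\sum_Sr^S_jy^S_j$ have the core property. Their revenue is the dual objective, so $z\le\rho$. For each $\epsilon>0$, a dual-feasible solution of value at least $z/(1+\epsilon)$ can be found in polynomial time (\cite{carr,chekuri}; see \cite[Section~4]{aarts}).

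Earlier upper bounds on $\rho/z$ come from $\rho\le c^*$. The integrality gap $c^*/z$ is at most $\Gamma$, and at most $2$ when there is one user \cite{carr}. Kolliopoulos and Young \cite{kolliopoulos} bound it by $O(\log\Delta)$, and Chekuri and Quanrud \cite{chekuri} by $\ln\Delta+\ln\ln\Delta+O(1)$; see also \cite{chen}. We use the rounding step from this line of work. Bansal, Gupta, and Krishnaswamy \cite{bansal} use knapsack-cover inequalities in a similar way to serve each user with constant probability in a scheduling problem.

\begin{lemma}\label{lem:round}
Let $\bfx$ be optimal for KC-LP, let $t>0$, and let $S=\{i:tx_i\ge1\}$. Put each facility $i$ into $X$ independently with probability $\min\{1,tx_i\}$. Then $\E[c(X)]\le tz$, and $X$ serves every user with $r^S_j=0$. For any other user,
\[
Y_j=\sum_{i\in X\setminus S}a^S_{ij}/r^S_j
\]
is a sum of at most $\Gamma$ independent $[0,1]$-valued variables, $\E[Y_j]\ge t$, and $X$ serves $j$ whenever $Y_j\ge1$.
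\end{lemma}

\begin{proof}
The bound $\E[Y_j]\ge t$ is the inequality for $(j,S)$ multiplied by $t/r_j^S$. The claims about service follow from $S\subseteq X$ and $a^S_{ij}\le a_{ij}$. The rest is immediate.\qed
\end{proof}

Exact constants require exact tail bounds. Write $q_k(\lambda)=\Pr[\Poi(\lambda)\ge k]$.

\begin{lemma}[Dance \cite{dance}]\label{lem:dance}
If $Y$ is a sum of independent $[0,1]$-valued variables and $\E[Y]=\lambda$, then $\Pr[Y\le1]\le\max\{1+\lambda,e\}\,e^{-\lambda}$.
\end{lemma}

\begin{lemma}[Hoeffding \cite{hoeffding56}]\label{lem:hoeffding}
If $Y$ is a sum of $n$ independent Bernoulli variables, $\E[Y]=\lambda$, and $k$ is an integer with $1\le k\le\lambda$, then $\Pr[Y\ge k]\ge\Pr[\mathrm{Bin}(n,\lambda/n)\ge k]$. Hence $\Pr[Y\ge k]\ge q_k(\lambda)$.
\end{lemma}

The last sentence follows by adding zero variables and letting $n\to\infty$. For $k\ge2$ define
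\[
\kappa_k=\min_{\lambda>0}\frac{\lambda}{q_k(\lambda)} .
\]
The ratio tends to infinity at both ends. Its stationary points solve $\sum_{i\ge k}\lambda^{i-k}(k-1)!/i!=1$, which has a unique root $\lambda_k$. The two cases we need are
\begin{align*}
e^{\lambda_2}&=1+\lambda_2+\lambda_2^2, & \lambda_2&=1.79328\ldots, & \kappa_2&=3.35091\ldots,\\
e^{\lambda_3}&=1+\lambda_3+\tfrac12\lambda_3^2+\tfrac12\lambda_3^3, & \lambda_3&=3.38363\ldots, & \kappa_3&=5.14940\ldots .
\end{align*}

\section{Optimal cost-shares and the strengthened LP}

Our main theorem makes the inequality $z\le\rho$ two-sided.

\begin{theorem}\label{thm:main}
Every CIP satisfies
\[
z\le\rho\le\kappa_2\,z,\qquad\kappa_2=3.3509\ldots .
\]
Every set multicover instance satisfies $\rho\le(\kappa_3/3)\,z$, where $\kappa_3/3=1.7164\ldots$. In each case the constant is the smallest possible.
\end{theorem}

The constants do not depend on the size or sparsity of the instance. Solving the dual approximately gives the following.

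\begin{corollary}\label{cor:alg}
For each $\epsilon>0$, cost-shares with the core property and revenue at least $\rho/(\kappa_2+\epsilon)$ can be computed in polynomial time. The price-of-fair-sharing of every instance lies between $(c^*/z)/\kappa_2$ and $c^*/z$. For set multicover, both claims hold with $\kappa_3/3$ in place of $\kappa_2$.
\end{corollary}

In particular, a family of CIPs has bounded price-of-fair-sharing if and only if its KC-LP integrality gap is bounded. Whenever any stable payments recover a constant fraction of the cost, the shares induced by an optimal dual solution do too.

\paragraph{Proof of Theorem \ref{thm:main}.}
We prove the two upper bounds first, and then construct instances that approach them.

\smallskip\noindent\emph{General instances.}
Apply Lemma~\ref{lem:round} with $t=\lambda_2$. The bound in Lemma~\ref{lem:dance} decreases with $\lambda$, and $1+t>e$. So each user is unserved with probability at most $(1+t)e^{-t}=1-q_2(t)$. By Lemma~\ref{lem:dual}, $\rho\le tz/q_2(t)=\kappa_2z$.

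\smallskip\noindent\emph{Set multicover.}
Apply Lemma~\ref{lem:round} with $t=\lambda_3/3=1.12787\ldots$. Consider a user with $r_j^S=k\ge1$. Then $kY_j$ is a sum of independent Bernoulli variables with mean at least $kt\ge k$. By Lemma~\ref{lem:hoeffding} the user is served with probability at least $F_k:=q_k(kt)$.

We claim that $F_k$ is smallest at $k=3$. Since $q_{k+1}'(u)=e^{-u}u^k/k!=q_k(u)-q_{k+1}(u)$,
\begin{align*}
F_{k+1}-F_k&=\int_{kt}^{(k+1)t}\frac{e^{-u}u^k}{k!}\,du-\frac{e^{-kt}(kt)^k}{k!}\\
&=\frac{e^{-kt}(kt)^k}{k!}\left[\int_0^te^{-v}\Big(1+\frac{v}{kt}\Big)^kdv-1\right].
\end{align*}
The bracket increases with $k$, so the difference changes sign at most once, from negative to positive. To four decimal places, $F_2=0.6588$, $F_3=0.6571$, and $F_4=0.6596$. This proves the claim. Lemma~\ref{lem:dual} now gives $\rho\le tz/F_3=(\kappa_3/3)z$.

\smallskip\noindent\emph{Tightness.}
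Fix $k\in\{2,3\}$ and an integer $K\ge6$. Take $N=K^3$ facilities of unit cost, and one user for each $K$-element set $T$ of facilities. Only the facilities in $T$ contribute to this user.
\begin{itemize}
\item For $k=2$, each contributes $K-1$ and the requirement is $K$. The point $x_i=1/(K-1)$ meets the knapsack-cover inequalities with $|S\cap T|\le1$ with equality, and the others are trivial. So $z\le N/(K-1)$.
\item For $k=3$, each contributes $1$ and the requirement is $3$. The point $x_i=3/K$ is feasible, since $3(K-s)/K\ge3-s$ for $s=|S\cap T|$. So $z\le3N/K$.
\end{itemize}
In both cases $X$ serves $T$ exactly when $|X\cap T|\ge k$. Let $\mu(X)$ be the fraction of users served, and put $\lambda=K|X|/N$ and $\eta=37/K$. We claim that
\begin{equation}\label{eq:mu}
\mu(X)\le\lambda\,(1/\kappa_k+3\eta).
\end{equation}
Note that $\kappa_k<6$, so this is trivial for $\lambda\ge6$. For $\lambda\le1/3$, a union bound over pairs gives $\mu(X)\le\lambda^2/2\le\lambda/6$. In the remaining range, take $T$ uniformly at random. The law of $|X\cap T|$ is within total variation distance $K^2/N=1/K$ of $\mathrm{Bin}(K,\lambda/K)$, which is within $\lambda^2/K\le36/K$ of $\Poi(\lambda)$. Hence $\mu(X)\le q_k(\lambda)+\eta\le\lambda/\kappa_k+3\eta\lambda$.

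By \eqref{eq:mu}, equal shares with total $(N/K)/(1/\kappa_k+3\eta)$ satisfy \eqref{eq:core}. As $K\to\infty$, the ratio $\rho/z$ therefore tends to $\kappa_2$ for $k=2$, and to $\kappa_3/3$ for $k=3$.\hfill$\square$

\section{The limits of efficient cost-recovery}

The instances above limit only the shares that come from KC-LP. We now bound every polynomial-time algorithm. Recall that for set cover, where all requirements are $1$, optimal shares can be computed exactly \cite{deng}. Let
\[
\beta=\min_{t>0}\frac{t}{(1-e^{-t})^2}=2.4554\ldots,
\]
attained at the positive root $t=1.2564\ldots$ of $e^t=1+2t$.

\begin{theorem}\label{thm:hard}
It is NP-hard to find cost-shares with the core property and revenue at least $\rho/\gamma$
\begin{enumerate}
\item[(a)] for any constant $\gamma<\kappa_3/3$, on set multicover with all requirements equal to $3$;
\item[(b)] for any constant $\gamma<\beta$, on general CIPs.
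\end{enumerate}
\end{theorem}

Part (a) matches Corollary~\ref{cor:alg}. Both parts come from one reduction. A \emph{pattern} consists of a requirement $r>0$ and vectors $s^1,\dots,s^G\in\mathbb{Q}_{\ge0}^k$, each with coordinate sum $r$. A \emph{random entry} is a uniformly random coordinate of a uniformly random $s^g$. Let $Z_t$ be the sum of $\Poi(kt)$ independent random entries.

\begin{lemma}\label{lem:reduction}
Suppose that a pattern and a number $\alpha>1$ satisfy $\Pr[Z_t\ge r]\le t/\alpha$ for all $t>0$. Then for each $\alpha'\in(1,\alpha)$ it is NP-hard to distinguish $c^*\le1$ from $\rho\ge\alpha'$. This holds on CIPs whose requirements all equal $r$ and whose nonzero contributions are entries of the pattern.
\end{lemma}

The gadget follows Feige's partition systems \cite{feige} and their use for concave coverage objectives \cite{dudycz,barman}. Two further issues arise here. First, being served is not a concave function of the contribution received, so a solution might profit from repeating one contribution. We prevent this with Khot's smoothness property \cite{khot}. Second, a fractional cover may put huge total weight on sets that each serve very few users, so an additive error per set is not affordable. We decode all sets together by correlated sampling, as Dinur and Steurer \cite{dinur} do for fractional labelings.

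A \emph{label cover} instance is a biregular bipartite multigraph $(V,W,E)$ with alphabets $A,B$ and maps $\pi_e:A\to B$ for $e\in E$. A labeling of $V$ by $A$ and of $W$ by $B$ satisfies the edge $e=(v,w)$ if $\pi_e$ sends the label of $v$ to that of $w$. For each $\delta>0$ there are alphabets for which it is NP-hard to distinguish whether some labeling satisfies every edge, or none satisfies more than a $\delta$ fraction \cite{arora,raz,feige}. We may also assume smoothness:
\begin{equation}\label{eq:smooth}
\Pr_{e\ni v}\,[\pi_e(a)=\pi_e(a')]\le\delta\qquad\forall v\in V,\ a\ne a'\in A .
\end{equation}
To obtain it, let $T=\lceil1/\delta\rceil$ and take left vertices $V^T$ with alphabet $A^T$. For each position $p$ and edge $e=(v_p,w)$, join $(v_1,\dots,v_T)$ to the tuple with $v_p$ replaced by $w$. The new map applies $\pi_e$ in position $p$ and the identity elsewhere. The graph is biregular, and a perfect labeling extends coordinatewise. The edges split into copies of the original instance, so soundness is kept. Two distinct labels have the same image only if they differ in position $p$ alone, which gives \eqref{eq:smooth}.

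\paragraph{Proof of Lemma \ref{lem:reduction}.}
Choose $\epsilon>0$ with $\alpha(1-3\epsilon)/(1+\epsilon)\ge\alpha'$. Choose an integer $h>k$ so large that $1-e^{-(1+\epsilon)k/h}\ge k/h$. Set $M=\alpha h$ and $Q=\alpha h/\epsilon$. Take a smooth label cover instance with $\delta$ so small that
\[
\delta Mh\alpha\le\epsilon\qquad\text{and}\qquad\delta h^2QM^2\le\epsilon .
\]

\noindent\emph{Construction.}
A \emph{placement} is an index $g\in[G]$ together with an injection $[k]\to[h]$. It defines a vector of length $h$, with the entries of $s^g$ in the chosen positions and zeros elsewhere. In a uniform placement, any fixed coordinate is a random entry with probability $k/h$, and is zero otherwise.

A \emph{star} is a tuple $\bfe=(e_1,\dots,e_h)$ of edges, not necessarily distinct, with a common endpoint in $W$. We write $v_p$ for the other endpoint of $e_p$. In a uniform star the edges are independent given the common endpoint. By biregularity, each $e_p$ is uniform in $E$ and each $v_p$ is uniform in $V$.

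The CIP has a user $(\bfe,\sigma)$, with requirement $r$, for each star $\bfe$ and each map $\sigma$ from $B$ to placements. It has a facility $(p,v,a)$ of cost $1/(h|V|)$ for each $p\in[h]$, $v\in V$, $a\in A$. If $v=v_p$, this facility contributes coordinate $p$ of $\sigma(\pi_{e_p}(a))$ to $(\bfe,\sigma)$. Otherwise it contributes nothing. To ensure feasibility, add $k$ \emph{backup} facilities of cost $\lceil\alpha\rceil$ each, the $l$-th of which contributes $s^1_l$ to everyone. Since $h$, $A$ and $B$ are fixed, the size is polynomial.

\smallskip\noindent\emph{Completeness.}
Suppose that labels $(a_v)$ and $(b_w)$ satisfy all edges. Open $(p,v,a_v)$ for all $p$ and $v$, at total cost $1$. A user whose star is centered at $w$ receives the sum of all coordinates of $\sigma(b_w)$, which is $r$. So $c^*\le1$.

\smallskip\noindent\emph{Soundness.}
Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. We may assume $\rho\le\alpha$. Let $\omega$ be a fractional cover of cost $\rho$. Define the lists $L_X(p,v)=\{a:(p,v,a)\in X\}$, and let $\ell(X,\bfe)=\sum_p|L_X(p,v_p)|$. Then
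\begin{equation}\label{eq:ell}
\E_{\bfe}[\ell(X,\bfe)]\le h\,c(X).
\end{equation}
Call a star \emph{light} if $\sum_X\omega_X\,\ell(X,\bfe)\le Q$. By \eqref{eq:ell} and Markov's inequality, a uniform star is light with probability at least $1-\epsilon$.

Say that $(X,\bfe)$ \emph{collides at} $(p,p')$ if $\ell(X,\bfe)\le M$ and there are $a\in L_X(p,v_p)$ and $a'\in L_X(p',v_{p'})$ with $(p,a)\ne(p',a')$ and $\pi_{e_p}(a)=\pi_{e_{p'}}(a')$. If $X$ has no backup facility and $(X,\bfe)$ collides nowhere, then
\begin{equation}\label{eq:clean}
\Pr_\sigma[X\text{ serves }(\bfe,\sigma)]\le\frac{(1+\epsilon)\,\ell(X,\bfe)}{\alpha h}.
\end{equation}
This is trivial when $\ell=\ell(X,\bfe)$ is zero or exceeds $M$. Otherwise the $\ell$ relevant facilities read $\sigma$ at distinct labels, so their contributions are independent. By the choice of $h$, each contribution is stochastically dominated by a sum of $\Poi((1+\epsilon)k/h)$ random entries. The total is dominated by $Z_t$ with $t=(1+\epsilon)\ell/h$, and \eqref{eq:clean} follows.

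Now sum \eqref{eq:cover} over the users with light stars, and divide by the total number of users. For sets without a backup facility, use \eqref{eq:ell} and \eqref{eq:clean}. For the other sets, use $1\le c(X)/\alpha$. This gives
\begin{equation}\label{eq:average}
1-\epsilon\le\frac{(1+\epsilon)\rho}{\alpha}+\sum_{p\le p'}D_{pp'},
\end{equation}
where
\[
D_{pp'}=\sum_X\omega_X\Pr_{\bfe}[\bfe\text{ is light and }(X,\bfe)\text{ collides at }(p,p')].
\]

First let $p=p'$. Given $v_p$, the edge $e_p$ is uniform among the edges at $v_p$. By \eqref{eq:smooth}, a list $L$ with $|L|\le M$ contains two labels with the same image with probability at most $\delta M|L|$. With \eqref{eq:ell} we get $\sum_pD_{pp}\le\delta Mh\rho\le\epsilon$.

Next let $p<p'$. Give each $X$ in the support of $\omega$ an independent exponential clock of rate $\omega_X$. Each pair in $[h]\times V$ takes the earliest set in which it has a nonempty list, and draws a label uniformly from that list, independently of other pairs. If there is no such set, the label is arbitrary. Write $a(p,v)$ for the label of the pair $(p,v)$.

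Fix a light star, and consider the sets with a nonempty list at $(p,v_p)$ or at $(p',v_{p'})$. They have total weight at most $Q$. So a given $X$ that collides at $(p,p')$ is the earliest of them with probability at least $\omega_X/Q$, and these events are disjoint for different $X$. On such an event both labels come from $X$, and their images agree with probability at least $1/M^2$. Averaging over stars,
\[
\Pr\big[\pi_{e_p}(a(p,v_p))=\pi_{e_{p'}}(a(p',v_{p'}))\big]\ge\frac{D_{pp'}}{QM^2}.
\]
Label each $v\in V$ by $a(p,v)$. Label each $w\in W$ by $\pi_{e'}(a(p',v'))$ for a random edge $e'=(v',w)$. The left side above is the expected fraction of edges satisfied by this labeling, so it is at most $\delta$. Hence $\sum_{p<p'}D_{pp'}\le\delta h^2QM^2\le\epsilon$.

Substituting both bounds into \eqref{eq:average} gives $\rho\ge\alpha(1-3\epsilon)/(1+\epsilon)\ge\alpha'$.\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:hard}.}
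If $c^*\le1$, shares with the core property have revenue at most $1$. If $\rho\ge\alpha'>\gamma$, then $\rho/\gamma>1$. So it suffices to give patterns that satisfy the hypothesis of Lemma~\ref{lem:reduction} with $\alpha>\gamma$.

For (a), take the single vector $(1,1,1)$ and $r=3$. Then $\Pr[Z_t\ge3]=q_3(3t)\le3t/\kappa_3$, so we can take $\alpha=\kappa_3/3$.

For (b), take $r=1$ and $s^g=(1-G^{-g},\,G^{-g})$ for $g=1,\dots,G$. Complementary pairs of this kind also appear in the analysis of bin covering \cite{fischer}. Call first coordinates \emph{large} and second coordinates \emph{small}. The numbers of large and small terms in $Z_t$ are independent $\Poi(t)$ variables, and each term has an independent uniform index $g$.

Fewer than $G$ small terms sum to less than $1$. If all their indices exceed $g$, they sum to less than $G^{-g}$. So $Z_t\ge1$ requires one of three events.
\begin{itemize}
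\item There are at least $G$ small terms. This has probability at most $t/G$.
\item There are at least two large terms. This has probability $1-(1+t)e^{-t}$.
\item There is exactly one large term, with some index $g$, and there is a small term with index at most $g$. This has probability
\[
te^{-t}\cdot\frac1G\sum_{g=1}^G(1-e^{-tg/G})\le te^{-t}\int_0^1(1-e^{-tu})\,du+\frac tG .
\]
The right side equals $te^{-t}-e^{-t}+e^{-2t}+t/G$.
\end{itemize}
In total, $\Pr[Z_t\ge1]\le(1-e^{-t})^2+2t/G\le t(1/\beta+2/G)$. We can take $\alpha=(1/\beta+2/G)^{-1}$, which exceeds $\gamma$ for large $G$.\hfill$\square$

\section{The price-of-fair-sharing on sparse instances}

So far we have compared revenue with the best possible revenue. We now compare it with the full cost $c^*$. The bounds $\Gamma$ and $O(\log\Delta)$ of \cite{aarts} each use one sparsity parameter. For set cover, Saket and Sviridenko \cite{saket} give an approximation ratio that uses both. The same asymptotic expression is the right one for all CIPs.

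\begin{theorem}\label{thm:sparse}
Let $\Gamma\ge2$. Every CIP with row sparsity at most $\Gamma$ and column sparsity at most $\Delta$ satisfies
\begin{equation}\label{eq:sparse}
\frac{c^*}{\rho}\le\frac{c^*}{z}\le t+2\Delta t\Big(\frac{\Gamma-t}{\Gamma-1}\Big)^{\Gamma-1}\qquad\forall t\in[1,\Gamma].
\end{equation}
The supremum of $c^*/\rho$ over these CIPs is $(1+o(1))\,\Gamma(1-\Delta^{-1/\Gamma})$ as $\Delta\to\infty$, uniformly in $\Gamma$.
\end{theorem}

This lowers the leading constant when $\Gamma=\Theta(\log\Delta)$. For $\Gamma=\lceil\ln\Delta\rceil$, combining \cite{aarts} with \cite{carr,chekuri} gives $(1+o(1))\ln\Delta$, while the true value is $(1-1/e+o(1))\ln\Delta$. When $\Gamma$ is unrestricted, the theorem has the same leading term as \cite{chekuri}.

\paragraph{Proof of Theorem \ref{thm:sparse}.}
As in \cite{saket,chekuri}, we round and then repair. By continuity we may take $t<\Gamma$. Apply Lemma~\ref{lem:round}, and let $\theta=(\Gamma-t)/(t(\Gamma-1))\in(0,1]$. We follow Hoeffding's exponential-moment argument \cite{hoeffding63}. The inequality $\theta^y\le1-(1-\theta)y$ on $[0,1]$ and the AM--GM inequality give
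\[
\Pr[Y_j<1]\le\theta^{-1}\E[\theta^{Y_j}]\le\theta^{-1}\Big(1-\frac{(1-\theta)t}{\Gamma}\Big)^\Gamma=t\Big(\frac{\Gamma-t}{\Gamma-1}\Big)^{\Gamma-1}.
\]
For each unserved user $j$, add a cheapest set that serves $j$. The one-user integrality gap gives $c^*_{\{j\}}\le2\sum_{i:a_{ij}>0}c_ix_i$, so $\sum_jc^*_{\{j\}}\le2\Delta z$. Taking the expected total cost proves \eqref{eq:sparse}.

Let $L=\ln\Delta$ and $\Phi(g,u)=g(1-e^{-u/g})=\int_0^ue^{-v/g}\,dv$. The function $\Phi$ increases in both arguments, is concave in $u$, and vanishes at $u=0$. We must show that the supremum is $(1+o(1))\Phi(\Gamma,L)$.

If $\Gamma\le\sqrt L$, take $t=\Gamma$ in \eqref{eq:sparse} and note that $\Phi(\Gamma,L)\ge\Gamma(1-e^{-\sqrt L})$. Otherwise take $t=1+\Phi(\Gamma-1,L+\ln L)$. The right side of \eqref{eq:sparse} is then $t(1+2/L)$, and $t\le1+(1+(\ln L)/L)\,\Phi(\Gamma,L)$. Since $\Phi(\Gamma,L)\ge\Phi(\sqrt L,L)\to\infty$, the upper bound follows.

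For the lower bound we use a standard random set cover instance. Let $g=\min\{\Gamma,\lceil L^2\rceil\}$. Then $\Phi(g,L)\ge e^{-1/L}\Phi(\Gamma,L)$, because $Le^{-1/L}\le\Phi(g',L)\le L$ for all $g'\ge L^2$. Take $N=2g^2\lceil L\rceil$ unit-cost facilities and $m=\Delta N/(2g)$ users. Each user needs one facility from an independent uniform $g$-element set. A facility contributes to $\Delta/2$ users in expectation, and to more than $\Delta$ with probability at most $e^{-\Delta/6}$.

Put $\tau=1-(2g/\Delta)^{1/g}-g/N$. A fixed set of at most $\tau N$ facilities misses each user with probability at least $(1-\tau-g/N)^g=2g/\Delta$. It therefore serves everyone with probability at most $e^{-2gm/\Delta}=e^{-N}$. For large $\Delta$ we have $Ne^{-\Delta/6}+2^Ne^{-N}<1$, so some outcome has column sparsity at most $\Delta$ and $c^*>\tau N$. Weight $1/g$ on each singleton is a fractional cover, so $\rho\le N/g$. Hence
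\[
\frac{c^*}{\rho}\ge g\tau=\Phi(g,L-\ln 2g)-\frac1{2\lceil L\rceil}\ge\Big(1-\frac{\ln2g}{L}\Big)\Phi(g,L)-\frac1{2L}.
\]
This is $(1-o(1))\Phi(\Gamma,L)$, because $\Phi(g,L)\ge1$ for $\Delta\ge4$.\hfill$\square$

\section{Group-strategyproof cost-shares without the factor two}

Suppose now that the provider also chooses whom to serve, based on reported utilities. Shares $\xi_j(U)$, defined for $j\in U\subseteq\users$, are \emph{cross-monotone} if they do not increase as $U$ grows. Such shares yield a group-strategyproof mechanism \cite{moulin}.

Building on Li \textit{et al.} \cite{li}, Aarts \textit{et al.} give cross-monotone shares that recover a $1/(2\Delta)$ fraction of the cost. They note that $1/\Delta$ cannot be beaten even for set cover \cite{immorlica}, and ask whether the factor $2$ is needed for non-binary contributions. It is not. We keep their idea of serving each user separately, but check the core property directly and not through a dual solution.

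\begin{proposition}
For every $\epsilon\ge0$ there are cross-monotone shares and sets $X(U)$ serving $U$ such that, for each $U$, the shares $\xi(U)$ have the core property and revenue at least $c(X(U))/((1+\epsilon)\Delta)$. For $\epsilon>0$ they can be computed in polynomial time.
\end{proposition}

\begin{proof}
For each user choose a set $X_j$ that serves $j$ and has $c(X_j)\le(1+\epsilon)c^*_{\{j\}}$. For $\epsilon>0$ this is done by an FPTAS for minimum-cost knapsack \cite{gens}. Let $X(U)=\bigcup_{j\in U}X_j$ and $\xi_j(U)=c(X_j)/((1+\epsilon)\Delta)$. The shares do not depend on $U$, and their revenue is as claimed.

Let $J\subseteq U$, and let $X^*$ be a cheapest set serving $J$. Each $j\in J$ is served by $\{i\in X^*:a_{ij}>0\}$, and each facility lies in at most $\Delta$ of these sets. So $\sum_{j\in J}\xi_j(U)\le\frac1\Delta\sum_{j\in J}c^*_{\{j\}}\le c^*_J$.\qed
\end{proof}

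The main question that remains concerns optimal cost-recovery on general CIPs. Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time factor lies between $\beta=2.4554\ldots$ and $\kappa_2=3.3509\ldots$. By Theorem~\ref{thm:main}, an algorithm that improves on $\kappa_2$ must use shares that are not induced by the KC-LP dual.

\end{document}
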